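# A SHORT CONVERGENCE PROOF AND THE EXACT PARAMETER RANGE OF A RELAXED INERTIAL METHOD FOR NON-CONVEX MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okeke and Bello state that a relaxed inertial forward-backward-forward method for prox-convex mixed variational inequalities converges for every inertial factor $\theta\in[0,1)$ and every relaxation $0<\rho<2/(1+q)$. Here $q<1$ is the ratio of the Lipschitz constant to the prox-convex value. This statement is false, and we give a short proof of the correct one. We work under their hypotheses, with the Lipschitz and prox-convexity inequalities required at the points the method visits, as in their own argument. Within their range, convergence holds for all such problems if and only if $\rho(1+q)(1-\theta+2\theta^2)\le 2(1-\theta)^2$. The convergence proof shows that a sum of two squares is non-increasing, and it needs no lemma on inertial sequences. Under the same hypotheses, convexity of the squared norm gives their second theorem on its whole parameter range, including $\theta=1$.

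**Keywords.** Mixed variational inequalities, prox-convexity, forward-backward-forward splitting, inertial extrapolation, Fejér monotonicity.

## 1. Introduction

Let $\mathcal C\subseteq\mathbb R^N$ be non-empty and closed, and let $\mathcal F:\mathbb R^N\to\mathbb R^N$ and $h:\mathcal C\to\mathbb R$ be given. We consider the mixed variational inequality (MVI)

$$\text{find } \bar x\in\mathcal C:\quad \langle \mathcal F\bar x,x-\bar x\rangle+h(x)-h(\bar x)\ge0\quad\forall x\in\mathcal C, \tag{1.1}$$

and write $\Omega$ for its solution set. The problem covers constrained minimization and classical variational inequalities. It also models market equilibria [9] and electrical circuits [5].

Grad and Lara introduced prox-convex functions [6] and solved (1.1) for such $h$ by the golden ratio algorithm [7]. A forward-reflected-backward method followed in [8]. Okeke and Bello [11] then added inertia $\theta$ and relaxation $\rho$ to Tseng's forward-backward-forward step [12],

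$$y\in\operatorname{Prox}_{h+\iota_{\mathcal C}}\Big(z-\frac1\alpha\mathcal Fz\Big),\qquad v=y+\frac1\alpha(\mathcal Fz-\mathcal Fy),$$

where $\mathcal F$ is $L$-Lipschitz, $\alpha$ is the prox-convex value of $h$, and $q:=L/\alpha<1$. Their two methods are Algorithms 3.2 and 4.1 below. Their main result [11, Theorem 3.5] asserts that the first converges whenever $\theta\in[0,1)$ and $0<\rho<2/(1+q)$.

**That theorem cannot be proved as printed, because it is false.** Two corrections are needed.

(i) The hypotheses on $\mathcal F$ and $h$ are stated on $\mathcal C$, but the proof applies them at points that may lie outside $\mathcal C$. We record this use as condition (A6). Without it both theorems of [11] fail (Example 5.1).

(ii) Even for convex $h$, strongly monotone $\mathcal F$ and $\mathcal C=\mathbb R$, the first method can cycle (Example 5.2). The missing restriction is

$$\rho\le\rho_*:=\frac{2(1-\theta)^2}{(1+q)(1-\theta+2\theta^2)}. \tag{1.2}$$

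In this paper we prove convergence under (A6) and (1.2) in Theorem 3.5, and we give a counterexample for every $\rho>\rho_*$ in Proposition 5.3. Thus, with (A6) understood, the main theorem of [11] is obtained for every choice of parameters for which it is true. Their second theorem needs no further restriction on its parameters (Theorem 4.3).

The strict form of (1.2) is known to be sufficient in related settings. The closest result is that of Boţ, Sedlmayer and Vuong [2, (21) and Theorem 3], who treat the same iteration for monotone inclusions. Maulén, Fierro and Peypouquet [10] obtain the corresponding condition for inertial Krasnoselskii–Mann iterations. Cortild and Peypouquet [3] also cover the reflected iteration, of which Algorithm 4.1 is an instance, for $\theta\in[0,1]$ and $\rho<1/(1+\theta)$. They test tightness numerically on plane rotations.

The arguments in [2, 10, 11] follow the scheme of Alvarez and Attouch [1]. Their energy contains the negative term $-\theta\|u^{n-1}-\bar x\|^2$, so a separate argument must bound it from below. A second recursion then shows that $\|u^n-\bar x\|$ converges, and in [2, 10] Opial's lemma finishes the proof. We use instead the quantity

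$$\|w^n-\bar x\|^2+\|w^n-u^n\|^2,\qquad w^n=\frac{u^n-\theta u^{n-1}}{1-\theta}.$$

It dominates $\frac12\|u^n-\bar x\|^2$, so its monotonicity replaces all three steps.

The point $w^n$ is familiar from the heavy-ball analysis of Ghadimi, Feyzmahdavian and Johansson [4]. The same coordinates and weight occur in Wu's contraction estimates for stochastic Nesterov acceleration [13]. Lemma 3.3 is Tseng's estimate, with the constant found in [2, 11]. What we add is the resulting short proof for (1.1), convergence at $\rho=\rho_*$ when $\theta>0$, and the matching counterexamples.

## 2. Preliminaries

For $a,b\in\mathbb R^N$ we use

$$2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2 \tag{2.1}$$

and the convexity of the squared norm,

$$\|\lambda a+(1-\lambda)b\|^2\le\lambda\|a\|^2+(1-\lambda)\|b\|^2,\qquad\lambda\in[0,1]. \tag{2.2}$$

With $\iota_{\mathcal C}$ the indicator function of $\mathcal C$, put

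$$\operatorname{Prox}_{h+\iota_{\mathcal C}}(z):=\operatorname*{arg\,min}_{x\in\mathcal C}\Big\{h(x)+\tfrac12\|x-z\|^2\Big\}.$$

**Definition 2.1** ([6]). The function $h$ is *prox-convex on $\mathcal C$ with value $\alpha>0$* if, for each $z\in\mathcal C$, the set $\operatorname{Prox}_{h+\iota_{\mathcal C}}(z)$ is non-empty and each of its points $y$ satisfies

$$h(y)-h(x)\le\alpha\langle y-z,x-y\rangle\quad\forall x\in\mathcal C. \tag{2.3}$$

If $\mathcal C$ is convex and $h$ is convex and lower semicontinuous, then the proximal point is unique and (2.3) with $\alpha=1$ is its optimality condition. In that case (2.3) holds for every $z\in\mathbb R^N$. We use this standard fact only for illustration and in the examples.

## 3. The First Method

Both methods form a point $z^n$ and then a point $y^n\in\operatorname{Prox}_{h+\iota_{\mathcal C}}(z^n-\frac1\alpha\mathcal Fz^n)$. We work under the following hypotheses.

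**Assumption 3.1.**

- (A1) $\mathcal F$ is $L$-Lipschitz continuous on $\mathcal C$, with $L>0$.
- (A2) $h$ is lower semicontinuous and prox-convex on $\mathcal C$ with value $\alpha$.
- (A3) $\langle\mathcal Fy,y-\bar x\rangle+h(y)-h(\bar x)\ge0$ for all $y\in\mathcal C$ and $\bar x\in\Omega$.
- (A4) $\Omega\ne\emptyset$.
- (A5) $q=L/\alpha<1$.
- (A6) For each $n$, the point $y^n$ exists, satisfies (2.3) with $z=z^n-\frac1\alpha\mathcal Fz^n$, and obeys $\|\mathcal Fz^n-\mathcal Fy^n\|\le L\|z^n-y^n\|$.

Conditions (A1)–(A5) are those of [11]. The two inequalities in (A6) are used there in (3.3) and (3.10). They are automatic if the inequalities in (A1) and (A2) hold on all of $\mathbb R^N$, or if $z^n$ and $z^n-\frac1\alpha\mathcal Fz^n$ stay in $\mathcal C$.

**Algorithm 3.2** ([11, Algorithm 3.2]). Fix $\theta\in[0,1)$, $0<\rho<2/(1+q)$ and $u^0,u^1\in\mathbb R^N$. For $n\ge1$, compute

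$$\begin{cases}z^n=u^n+\theta(u^n-u^{n-1}),\\ y^n\in\operatorname{Prox}_{h+\iota_{\mathcal C}}\big(z^n-\frac1\alpha\mathcal Fz^n\big),\\ v^n=y^n+\frac1\alpha(\mathcal Fz^n-\mathcal Fy^n),\\ u^{n+1}=(1-\rho)z^n+\rho v^n.\end{cases} \tag{3.1}$$

Throughout, we write

$$d^n:=z^n-v^n,\qquad p^n:=u^n-u^{n-1}.$$

The first lemma involves only the two middle lines of (3.1), so it serves both methods.

**Lemma 3.3.** *Let Assumption 3.1 hold.*

(a) *For every $\bar x\in\Omega$, we have $\langle d^n,z^n-\bar x\rangle\ge\|d^n\|^2/(1+q)$.*

(b) *If $d^n\to0$, then every cluster point of $\{z^n\}$ lies in $\Omega$.*

*Proof.* Put $e^n=z^n-y^n$. By (A6), $\|d^n-e^n\|\le q\|e^n\|$, and hence

$$(1-q)\|e^n\|\le\|d^n\|\le(1+q)\|e^n\|. \tag{3.2}$$

Since $y^n-z^n+\frac1\alpha\mathcal Fz^n=\frac1\alpha\mathcal Fy^n-d^n$, the proximal inequality in (A6) reads

$$\alpha\langle d^n,x-y^n\rangle\le\langle\mathcal Fy^n,x-y^n\rangle+h(x)-h(y^n)\quad\forall x\in\mathcal C. \tag{3.3}$$

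(a) For $x=\bar x$, the right side of (3.3) is non-positive by (A3). Thus $\langle d^n,y^n-\bar x\rangle\ge0$. By (2.1) and (3.2),

$$2\langle d^n,z^n-\bar x\rangle\ge2\langle d^n,e^n\rangle\ge\|d^n\|^2+(1-q^2)\|e^n\|^2\ge\frac{2}{1+q}\|d^n\|^2.$$

(b) Let $z^n\to x^*$ along a subsequence. By (3.2), $y^n\to x^*$ along it, so $x^*\in\mathcal C$. On $\mathcal C$, the map $\mathcal F$ is continuous and $h$ is lower semicontinuous. Passing to the limit in (3.3) therefore gives $x^*\in\Omega$. $\square$

For $\bar x\in\Omega$, define

$$w^n:=u^n+\frac{\theta}{1-\theta}\,p^n,\qquad E_n(\bar x):=\|w^n-\bar x\|^2+\|w^n-u^n\|^2.$$

Also set

$$g^n:=\frac{\rho\,d^n}{1-\theta},\qquad k:=\frac{\theta^2}{1-\theta},\qquad\sigma:=\frac{2(1-\theta)}{\rho(1+q)}-1-2k.$$

Because $1+2k=(1-\theta+2\theta^2)/(1-\theta)$, condition (1.2) says exactly that $\sigma\ge0$.

**Lemma 3.4.** *Under Assumption 3.1, the iterates of Algorithm 3.2 satisfy, for every $\bar x\in\Omega$,*

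$$E_{n+1}(\bar x)+\sigma\|g^n\|^2+k\|g^n+p^n\|^2\le E_n(\bar x). \tag{3.4}$$

*Proof.* From $u^{n+1}=z^n-\rho d^n$ and the definitions,

$$p^{n+1}=\theta p^n-(1-\theta)g^n,\qquad w^{n+1}=w^n-g^n,\qquad w^n=z^n+kp^n. \tag{3.5}$$

The last two identities and Lemma 3.3(a) give

$$\begin{aligned}\|w^{n+1}-\bar x\|^2-\|w^n-\bar x\|^2&=\|g^n\|^2-2\langle g^n,z^n-\bar x\rangle-2k\langle g^n,p^n\rangle\\&\le-(\sigma+2k)\|g^n\|^2-2k\langle g^n,p^n\rangle.\end{aligned}$$

Next, $\|w^n-u^n\|^2=\frac{k}{1-\theta}\|p^n\|^2$, and $p^{n+1}$ is a convex combination of $p^n$ and $-g^n$. So (2.2) gives

$$\|w^{n+1}-u^{n+1}\|^2-\|w^n-u^n\|^2\le k\|g^n\|^2-k\|p^n\|^2.$$

The sum of these two inequalities is (3.4). $\square$

We can now prove the main result.

**Theorem 3.5.** *Let Assumption 3.1 and condition (1.2) hold. Then the sequence $\{u^n\}$ of Algorithm 3.2 converges to a solution of MVI (1.1).*

*Proof.* Fix $\bar x\in\Omega$. By (3.4), $E_n(\bar x)$ is non-increasing, and both $\sigma\|g^n\|^2$ and $k\|g^n+p^n\|^2$ tend to $0$. Since

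$$\|u^n-\bar x\|^2\le2E_n(\bar x), \tag{3.6}$$

the number $M:=\sup_n\|u^n\|$ is finite.

We claim that $p^n\to0$. If $\theta=0$, then $\sigma>0$ because $\rho<2/(1+q)$, and so $p^{n+1}=-g^n\to0$. If $\theta>0$, then $k>0$, and so

$$p^{n+1}-p^n=-(1-\theta)(g^n+p^n)\to0.$$

For each fixed $j\ge1$ this gives $u^{n+j}-u^n-jp^n\to0$. Hence $\limsup_n\|p^n\|\le2M/j$ for all $j$, which proves the claim.

It follows that $\rho d^n=\theta p^n-p^{n+1}\to0$. Choose a subsequence along which $u^n\to x^*$. Along it, $z^n\to x^*$ and $w^n\to x^*$. Thus $x^*\in\Omega$ by Lemma 3.3(b), and $E_n(x^*)\to0$ along the subsequence. But $E_n(x^*)$ is non-increasing, so it tends to $0$. Now (3.6), with $\bar x=x^*$, gives $u^n\to x^*$. $\square$

**Remark 3.6.** The gap in [11] is the assertion, after their (3.22), that their descent constant is positive. Computed from their (3.20), that constant is

$$(1-\theta)^2\Big(\frac{2}{\rho(1+q)}-1\Big)-\theta(1+\theta),$$

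which is positive exactly when $\rho<\rho_*$. Theorem 3.5 therefore contains every case that their argument reaches. It also covers $\rho=\rho_*$ for $\theta>0$. There we used the classical fact that a bounded sequence whose second differences tend to zero has first differences tending to zero. At equality, [10, Theorem 4(i)] gives a convergent energy, but the convergence theorem for the iterates in [10] assumes strict inequality.

## 4. The Second Method

The second method relaxes towards $u^n$ instead of $z^n$. In [11] its parameters are $\theta\in[0,1]$ and $0<\rho<\frac12$. We allow a larger set.

**Algorithm 4.1** (cf. [11, Algorithm 4.1]). Fix $\theta\ge0$ and $\rho>0$ with $\mu:=\rho(1+\theta)\le1$, and fix $u^0,u^1\in\mathbb R^N$. For $n\ge1$, compute $z^n,y^n,v^n$ as in (3.1), and set

$$u^{n+1}=(1-\rho)u^n+\rho v^n. \tag{4.1}$$

Here the extrapolated point is itself a convex combination:

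$$z^{n+1}=u^{n+1}+\theta\rho(v^n-u^n)=(1-\mu)u^n+\mu v^n. \tag{4.2}$$

For $\bar x\in\Omega$, define $G_n(\bar x):=(1-\mu)\|u^n-\bar x\|^2+\rho\|z^n-\bar x\|^2$.

**Lemma 4.2.** *Under Assumption 3.1, the iterates of Algorithm 4.1 satisfy, for every $\bar x\in\Omega$,*

$$G_{n+1}(\bar x)\le G_n(\bar x)-\rho\,\frac{1-q}{1+q}\|d^n\|^2.$$

*Proof.* Applying (2.2) to (4.1) and (4.2) gives

$$G_{n+1}(\bar x)\le(1-\mu)\|u^n-\bar x\|^2+\rho\|v^n-\bar x\|^2.$$

Since $v^n=z^n-d^n$, Lemma 3.3(a) gives $\|v^n-\bar x\|^2\le\|z^n-\bar x\|^2-\frac{1-q}{1+q}\|d^n\|^2$. $\square$

**Theorem 4.3.** *Under Assumption 3.1, the sequence $\{u^n\}$ of Algorithm 4.1 converges to a solution of MVI (1.1). In particular, this holds for all $\theta\in[0,1]$ and $0<\rho\le\frac12$.*

*Proof.* By Lemma 4.2, $\{z^n\}$ is bounded and $d^n\to0$. From (4.1), $p^{n+1}=\rho\theta p^n-\rho d^n$. As $\rho\theta<1$, it follows that $p^n\to0$, and so $z^n-u^n\to0$.

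Let $x^*$ be a cluster point of $\{z^n\}$. It lies in $\Omega$ by Lemma 3.3(b). The non-increasing sequence $G_n(x^*)$ tends to $0$ along a subsequence, and hence tends to $0$. Therefore $z^n\to x^*$ and $u^n\to x^*$. $\square$

## 5. Counterexamples

We first show that neither inequality in (A6) can be dropped.

**Example 5.1.** (a) Take $\mathcal C=[0,1]$, $h(x)=-x$, $\mathcal F\equiv\frac12$, $\alpha=\frac12$ and $L=\frac14$. The proximal point of $z$ is the projection of $z+1$ onto $[0,1]$, which equals $1$ for $z\in\mathcal C$. For such $z$, (2.3) becomes $x-1\le\frac12(1-z)(x-1)$, which is true on $\mathcal C$. Also $\Omega=\{1\}$, and (A1)–(A5) hold.

However, $z^n=0$ gives $y^n=v^n=0$. Started at $u^0=u^1=0$, both methods stay at $0\notin\Omega$, whatever $\theta$ and $\rho$ are. Here $\mathcal F$ is globally Lipschitz, but (2.3) fails at the visited point $-1$.

(b) Take $\mathcal C=\{0\}\subset\mathbb R$, $h=0$, $\alpha=1$, $L=\frac12$, $\theta=0$ and $\mathcal Fx=-2x/\rho$. Then (A1)–(A5) hold, and (2.3) holds everywhere. Both methods give $u^{n+1}=-(1+\rho)u^n$, which diverges if $u^1\ne0$.

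The next example refutes [11, Theorem 3.5] however its hypotheses are read, since they hold on the whole space.

**Example 5.2.** Take

$$\mathcal C=\mathbb R,\quad h(x)=2|x|,\quad\mathcal Fx=\tfrac{x}{10},\quad\alpha=1,\quad L=\tfrac1{10}.$$

Assumption 3.1 holds, with $\Omega=\{0\}$. Choose $\theta=\frac12$ and $\rho=\frac53<\frac{20}{11}=\frac2{1+q}$, and start at $u^0=1$, $u^1=-1$.

If $u^n=-u^{n-1}=\pm1$, then $z^n=2u^n$ and $|z^n-\mathcal Fz^n|=\frac95<2$. Hence $y^n=0$, $v^n=z^n/10$, and

$$u^{n+1}=-\tfrac23z^n+\tfrac16z^n=-u^n.$$

So Algorithm 3.2 produces $u^n=(-1)^n$.

Finally, we show that (1.2) cannot be weakened for any $\theta$ or $q$.

**Proposition 5.3.** *Let $q\in(0,1)$, $\theta\in[0,1)$ and $\rho>\rho_*$. There is a problem in $\mathbb R^2$, with $\mathcal C$ a disc, $h$ convex and $\mathcal F$ linear, that satisfies Assumption 3.1 with $\alpha=1$ and $L=q$, and for which (3.1) has a non-convergent orbit.*

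*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. We build a problem on which $z^n$ rotates around the unit circle. Put

$$m:=\frac{\rho(1-\theta+2\theta^2)}{2(1-\theta)^2}.$$

Since $\rho>\rho_*$, we have $m(1+q)>1$. Fix $\ell\in(1,1+q)$ with $m\ell>1$. For small $t>0$, set

$$\zeta=e^{-it},\qquad c=\frac1{1+\theta-\theta e^{it}},\qquad\delta=\frac{1-c\zeta}{\rho},\qquad\eta=\frac{1+\sqrt{1-4\delta/\ell}}2,$$

using the principal square root. Then $\ell\eta(1-\eta)=\delta$. With $s=(1-\theta)t/\rho$, Taylor expansion gives

$$\rho\delta=i(1-\theta)t+\tfrac12(1-\theta+2\theta^2)t^2+O(t^3),\quad\text{that is,}\quad\delta=is+ms^2+O(t^3).$$

Since $\eta=1-\delta/\ell-\delta^2/\ell^2+O(t^3)$, we get

$$\operatorname{Re}\eta=1-\frac{m\ell-1}{\ell^2}s^2+O(t^3).$$

Moreover, $|1-\ell\eta|\to\ell-1<q$ as $t\to0$. Fix $t\in(0,\pi)$ so small that $\operatorname{Re}\eta<1$ and $|1-\ell\eta|\le q$. Define

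$$\mathcal C=\{x:|x|\le|\eta|\},\qquad h(x)=(\ell-1)|\eta|\,|x|,\qquad\mathcal Fx=(1-\ell\eta)x.$$

The map $\mathcal F$ is $q$-Lipschitz on the plane. By convexity, (2.3) holds at every point with $\alpha=1$. Clearly $0\in\Omega$. For $x\in\mathcal C\setminus\{0\}$,

$$\langle\mathcal Fx,x\rangle+h(x)\ge(1-\ell\operatorname{Re}\eta)|x|^2+(\ell-1)|x|^2=\ell(1-\operatorname{Re}\eta)|x|^2>0.$$

Such an $x$ therefore violates (1.1) at the test point $0$, so $\Omega=\{0\}$. The same inequality gives (A3). Thus Assumption 3.1 holds.

Start at $u^0=c$ and $u^1=c\zeta$. If $u^{n-1}=c\zeta^{n-1}$ and $u^n=c\zeta^n$, then $z^n=\zeta^n$ and $z^n-\mathcal Fz^n=\ell\eta\zeta^n$. The proximal step shortens this vector by $(\ell-1)|\eta|$, so $y^n=\eta\zeta^n\in\mathcal C$. Consequently

$$d^n=\ell\eta(z^n-y^n)=\delta\zeta^n,\qquad u^{n+1}=(1-\rho\delta)\zeta^n=c\zeta^{n+1}.$$

By induction $u^n=c\zeta^n$ for all $n$. This sequence does not converge, because $c\ne0$ and $\zeta\ne1$. $\square$

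## 6. Final Remark

Fix $q\in(0,1)$, $\theta\in[0,1)$ and $0<\rho<2/(1+q)$. By Theorem 3.5 and Proposition 5.3, Algorithm 3.2 converges to a solution for all problems and starting points satisfying Assumption 3.1 if and only if (1.2) holds. Under the same assumption, Algorithm 4.1 converges whenever $\rho(1+\theta)\le1$. We do not claim that this second bound is optimal. In both cases the convergence proof consists of Lemma 3.3 and the monotonicity of a sum of two squares.
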